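# Regularized OFU with Moving Rewards: Minimax Regret for Neural Tangent Kernel Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized optimism (ROFU) gives a regret guarantee for contextual bandits with a wide ReLU network. That guarantee needs a fixed reward function, and it depends on the effective dimension of all context–action pairs, which can make it linear in the horizon $T$. We remove both restrictions. Let the reward function stay in the unit ball of the neural tangent kernel space and move along a path of unknown length $P$. For any fixed sequence of contexts, of any dimension, our algorithm has regret $\tilde O\big((1+P)^{1/(2D+2)}T^{1-1/(2D+2)}\big)$ with $D$-dimensional actions, and $\tilde O\big(K^{1/4}(1+P)^{1/4}T^{3/4}\big)$ with $K$ actions. We prove matching lower bounds. Thus, with $D$-dimensional actions, arbitrary contexts and a path of constant length cost only logarithmic factors over the stationary problem without contexts. The algorithm stores no past data, and its time per round is linear in the number of network parameters. A second version has regret $\tilde O(\sqrt{\gamma T}+\gamma^{1/3}P^{1/3}T^{2/3})$, where $\gamma$ is the effective dimension.

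## 1 Introduction

In a contextual bandit, an agent repeatedly sees a context, picks an action, and observes the reward of that action alone. It must balance actions that look good against actions about which it knows little. A common way to do so is optimism in the face of uncertainty (OFU), which adds an exploration bonus to each estimated reward.

Zhou, Song, Zhang, Zhu, Chen and Liu [28] proposed *regularized OFU* (ROFU), where the bonus comes from a penalized optimization problem. Their main theorem [28, Theorem 2] gives regret $\tilde O(\sqrt T)$ in the neural tangent kernel (NTK) regime. The bound is inherited from NeuralUCB [27], and with the effective dimension $\gamma$ displayed it reads $\tilde O(\gamma\sqrt T)$.

This theorem has two limitations. First, $\gamma$ measures the contexts of all rounds together. For inputs in $\mathbb R^d$ it can be of order $T^{1-1/d}$, and then the bound is vacuous [11, 17]. Second, the reward function must never change.

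Later work addresses each limitation in part. Elimination algorithms achieve $\tilde O(\sqrt{\gamma T})$ [17, 19], which still approaches $T$ as $d$ grows. Reductions to regression [1, 12] avoid $d$, but pay $\sqrt K$ for $K$ actions. The sharpest kernel methods for moving rewards [14, 15] need a fixed action set.

We treat both limitations with one algorithm. It uses the ROFU bonus to build a sampling distribution on the current actions, splits their features into spectral bands, and follows each band by stochastic gradient steps. Our contributions are as follows.

- We bound the regret by the information gain of *a single round* and the path length of the reward function (Theorem 1(a)). The algorithm is not told the path length.
- We show that the resulting rates for ReLU networks are minimax optimal up to logarithms (Corollary 1 and Theorem 2). They improve polynomially on the bounds known to us, even without contexts and even without drift (Table 1).
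- We extend the effective-dimension bound to moving rewards (Theorem 1(b)). This also gives the optimal dynamic regret for linear bandits with changing action sets and unknown path length.

## 2 Preliminary

**Definition 1 (Contextual bandit with moving rewards).** There is a set $A$ of $K\ge2$ actions. Contexts $x_1,\dots,x_T$ and reward functions $f_1,\dots,f_T$ are fixed before play. The pair $(x_t,a)$ is encoded as a unit vector $z_{t,a}\in\mathbb R^d$, and $|f_t(z_{t,a})|\le1$. In round $t$ the agent sees $(z_{t,a})_{a\in A}$, plays $a_t$, and receives $r_t=f_t(z_{t,a_t})+\xi_{t,a_t}$. The noise is centered, 1-sub-Gaussian, and independent across rounds. The regret is
$$R_T=\sum_{t\le T}\Big(\max_a f_t(z_{t,a})-f_t(z_{t,a_t})\Big).$$

The network has $L\ge1$ hidden layers of width $m$, and $p$ parameters:
$$F_\theta(z)=W_{L+1}\sigma(W_L\cdots\sigma(W_1z)),\qquad \sigma(y)=\sqrt{2/m}\,\max(y,0).$$
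The entries of the initial parameter $\theta_0$ are independent standard Gaussians. The NTK $\Theta_L(z,z')$ is defined by $c_0=\Theta_0=\langle z,z'\rangle$ and
$$\dot c_j=\tfrac12+\tfrac1\pi\arcsin c_{j-1},\qquad c_j=c_{j-1}\dot c_j+\tfrac1\pi\sqrt{1-c_{j-1}^2},\qquad \Theta_j=\Theta_{j-1}\dot c_j+c_j. \tag{1}$$
All these kernels are positive semidefinite. We use one published result about the network.

**Fact 1** ([2, Theorem 3.1]). Fix unit vectors $z,z'$ and $\zeta,\delta\in(0,1)$. If $m\ge\mathrm{poly}(L,1/\zeta)\log(2/\delta)$, then with probability at least $1-\delta$,
$$|\langle\nabla F_{\theta_0}(z),\nabla F_{\theta_0}(z')\rangle-\Theta_L(z,z')|\le\zeta.$$

Theorem 1 needs nothing else about the network, so it also covers the parametrization of [27, 28] through [27, Lemma B.1].

Let $k=\Theta_L/(2L+2)$, so that $k(z,z)=1/2$. Let $\|\cdot\|_k$ be the norm of its reproducing kernel Hilbert space (RKHS). We assume
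$$\|f_t\|_k\le S\quad\text{for all }t,\qquad \sum_{t<T}\|f_{t+1}-f_t\|_k\le P,$$
where $S\ge1$ is known and $P$ is not. The setting of [28] is the case $P=0$, with $f_t$ the minimum-norm interpolant of the mean rewards.

Fix $\lambda>0$ and write $\mathcal I_\lambda(z_1,\dots,z_N)=\log\det(I+\lambda^{-1}[k(z_i,z_j)]_{i,j})$. We use two measures of complexity:
$$\gamma\ \ge\ 1+\max_{a_1,\dots,a_T}\mathcal I_\lambda(z_{1,a_1},\dots,z_{T,a_T}),\qquad 
\gamma_{\rm act}(N)=\max_t\max_{a_1,\dots,a_N}\mathcal I_1(z_{t,a_1},\dots,z_{t,a_N}).$$
Up to a logarithm, $\gamma$ can be taken to be the effective dimension of [27]. The function $\gamma_{\rm act}$ looks at one context at a time.

Throughout, $\delta\in(0,1)$, and $C$ denotes universal constants. We set
$$\delta_0=\frac{\delta}{30T^2},\qquad h=\lfloor\log_2T\rfloor+1,\qquad \Lambda=\log\frac1{\delta_0},\qquad \iota=\log\frac{100KS^2T^2}{\delta_0},$$
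so that $h\le\Lambda\le\iota$.

We linearize the network at $\theta_0$. With $\zeta=\min(\lambda,S^{-2})/(4T)$ and orthonormal vectors $e_{t,a}$, define the features
$$\phi_{t,a}=\Big(\nabla F_{\theta_0}(z_{t,a})/\sqrt{2L+2},\ \sqrt\zeta\,e_{t,a}\Big).$$

**Lemma 1.** If $m\ge\mathrm{poly}(T,K,L,S,1/\lambda)\log(2/\delta)$, the following hold with probability at least $1-\delta/2$.

1. $\|\phi_{t,a}\|\le1$ for all $t,a$.
2. There are vectors $w_t$ with $f_t(z_{t,a})=\langle w_t,\phi_{t,a}\rangle$, $\|w_t\|\le S$ and $\|w_t-w_{t'}\|\le\|f_t-f_{t'}\|_k$.
3. Replacing $k$ by the inner product of the features raises the maximum in the definition of $\gamma$ by at most 1. The same holds for $\gamma_{\rm act}(N)$ when $N\le2S^2T$.

*Proof.* Let $\mathbf H$ and $\mathbf G$ be the Gram matrices of all $TK$ pairs under $k$ and under the features. Fact 1 with accuracy $\zeta/(TK)$ and a union bound give $\mathbf H\preceq\mathbf G\preceq\mathbf H+2\zeta I$. This proves item 1.

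Since $\mathbf H\preceq\mathbf G$, the map $\phi_{t,a}\mapsto k(z_{t,a},\cdot)$ extends to a linear contraction on the span of the features. Its adjoint sends $f_t$ to a vector $w_t$ as in item 2.

For positive semidefinite $X,Y$, concavity gives
$$\log\det(I+X+Y)\le\log\det(I+X)+\operatorname{tr}Y. \tag{2}$$
So the increases in item 3 are at most $2\zeta T/\lambda$ and $2\zeta N$. ∎

From now on we condition on this event.

For a model that is linear in features $\psi$, let $\mathcal R$ be the squared loss on past data plus the squared norm of the parameter. ROFU maximizes the prediction minus $\mathcal R/2$. Its bonus is the square root of the resulting increase over the ridge prediction, which equals [28, Theorem 1]
$$\mathrm{bonus}(\psi;Z)=\sqrt{\psi^\top Z^{-1}\psi},\qquad Z=I+\textstyle\sum_i\psi_i\psi_i^\top.$$

## 3 Method

We use this bonus inside an elimination scheme with independent levels, an idea due to Auer [3]. Level $s$ has accuracy $\Delta_s=2^{-s}$ and its own estimator.

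> **Algorithm 1** (for at most $n\le T$ rounds, with $n$ a power of two). In round $t$, set $A_{t,1}=A$. For $s=1,\dots,J$, pass $A_{t,s}$ to estimator $s$, which does one of two things.
>
> 1. It *requests* an action in $A_{t,s}$. Play that action, give the reward to estimator $s$ only, and end the round.
> 2. It *returns* estimates $\hat f(a)$. Set $A_{t,s+1}=\{a\in A_{t,s}:\hat f(a)+2\Delta_s\ge\max_{a'\in A_{t,s}}\hat f(a')\}$.
>
> If no level makes a request, play any action in $A_{t,J+1}$.

Put $A_{t,s}=\emptyset$ if round $t$ does not reach level $s$. We may give each level an independent copy of the noise without changing the law of the process. By induction on $s$, the whole sequence $(A_{t,s})_t$ is then a function of the coins and noise of the levels before $s$. **When we analyze level $s$, we may therefore treat this sequence as fixed.**

**Lemma 2.** Suppose every estimate returned by level $s$ in round $t$ has error at most $\Delta_s/2+b_{t,s}$, where $b_{t,s}\ge0$. If level $s$ makes $N_s$ requests, the regret of Algorithm 1 is at most
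$$8\sum_s\Delta_sN_s+4\Delta_Jn+16\sum_t\max_sb_{t,s}.$$

*Proof.* Fix $t$. Call level $s$ accurate if it returns estimates and $b_{t,s}\le\Delta_s/2$. If an accurate level receives an optimal action, it keeps that action, and every action it keeps has gap at most $4\Delta_s$.

Let $s$ be the first level that is not accurate, or $J+1$ if there is none. The played action lies in $A_{t,s}$, so its gap is at most $8\Delta_s$. This also holds for $s=1$, since gaps are at most 2. If level $s$ made a request, the first term pays for the gap. If it returned estimates, then $8\Delta_s<16b_{t,s}$. If $s=J+1$, the second term pays. ∎

**The tracking estimator.** Suppose $\gamma_{\rm act}(N)\le GN^\alpha$ for $N\le 2S^2T$, with known $G\ge1$ and $\alpha\in[1/2,1]$. Set
$$\epsilon=\sqrt{G(S^2n)^\alpha/n},\qquad J=\lfloor\log_2(1/\epsilon)\rfloor,\qquad \ell=\lceil\log_2(S^2n)\rceil+1.$$
If $\epsilon>1/2$, play arbitrarily. Otherwise level $s$ keeps vectors $v_0,\dots,v_{\ell-1}$, initially zero, and uses
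$$q=\frac{\epsilon}{\Delta_s},\qquad G_j=8\ell G2^{j\alpha},\qquad \beta_j=\frac{\Delta_s^2}{2000\,\ell^2\iota\,G_j}.$$

> **Algorithm 2** (one call of the tracking estimator).
>
> 1. Set $Z_0=I$. For $i=1,\dots,2^{\ell-1}$, choose $a^{(i)}\in A_{t,s}$ maximizing $\mathrm{bonus}(\phi_{t,a};Z_{i-1})$, and set $Z_i=Z_{i-1}+\phi_{t,a^{(i)}}\phi_{t,a^{(i)}}^\top$. No action is played in this step.
> 2. Let $\mu$ be the average over $0\le j<\ell$ of the empirical distributions of $a^{(1)},\dots,a^{(2^j)}$. Let $\Sigma=\mathbb E_{a\sim\mu}\phi_{t,a}\phi_{t,a}^\top$. Let $\Pi_j$ be its spectral projector for the eigenvalues in $(2^{-j-1},2^{-j}]$.
> 3. Draw $y\sim\mathrm{Bernoulli}(q)$. If $y=1$, request $a_t\sim\mu$. Otherwise return $\hat f(a)=\sum_j\langle v_j,\Pi_j\phi_{t,a}\rangle$.
> 4. For each $j$, update $v_j\leftarrow v_j-q\beta_j\Pi_jv_j+y\beta_jr_t\,\Sigma^+\Pi_j\phi_{t,a_t}$.

Here $\Sigma^+$ is the pseudoinverse. Step 4 is a stochastic gradient step on $\frac q2\|\Pi_j(v_j-w_t)\|^2$. The projectors may change arbitrarily from round to round. Each band has its own vector, so noise collected along a weak direction is never read out along a strong one.

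**The ridge estimator.** Number the rounds $1,\dots,n$ and set $J=h$. Level $s$ uses the model $\langle w+\sum_{I\ni t}w_I,\phi_{t,a}\rangle$, with one vector $w_I$ for each dyadic subinterval $I$ of $\{1,\dots,n\}$. Its regularizer is the squared loss on its own data plus
$$\lambda\|w\|^2+\frac{4h}{\tau^2}\sum_I\|w_I\|^2,\qquad \tau=\frac{\Delta_s}{4\sqrt{\iota+\lambda S^2}}.$$
If some action in $A_{t,s}$ has ROFU bonus above $\tau$, the level requests the first such action. Otherwise it returns the ridge predictions.

**Unknown path length.** The full method runs Algorithm 1 in epochs of doubling length. It compares the running copy with shorter copies started at random times, and restarts if too many of them do better. This procedure is Algorithm 3 in Appendix C.

### 3.1 Regret analysis

**Theorem 1.** Let $m\ge\mathrm{poly}(T,K,L,S,1/\lambda)\log(2/\delta)$. Each of the following holds with probability at least $1-\delta$ for Algorithm 3, which is not given $P$.

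**(a)** Suppose $\gamma_{\rm act}(N)\le GN^\alpha$ for all $N\le2S^2T$, with known $G\ge1$ and $\alpha\in[1/2,1]$. With the tracking estimator,
$$R_T\le C\iota^{15/2}\sqrt G\,S^\alpha\,(1+P/S)^{(1-\alpha)/2}\,T^{(1+\alpha)/2}.$$

**(b)** Suppose $\gamma$ is known, and let $\Gamma=\gamma(\iota+\lambda S^2)$. With the ridge estimator,
$$R_T\le C\Lambda^5\big(\sqrt{\Gamma T}+\Gamma^{1/3}P^{1/3}T^{2/3}\big).$$

The width does not depend on the smallest eigenvalue of the NTK matrix. The hypothesis of (a) can be checked without any knowledge of how the contexts of different rounds are related.

**Corollary 1.** Let $n_0=T/(1+P/S)$. The following bounds hold for every input dimension $d$.

1. Let $D\ge1$. Suppose that, for each $r\in(0,1]$, the inputs of each round lie within distance $r$ of a set of at most $C_0r^{-D}$ unit vectors. Then
$$R_T=\tilde O\big(\sqrt{C_0+L}\;S^{D/(D+1)}\,T\,n_0^{-1/(2D+2)}\big).$$
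2. With no condition on the inputs, $R_T=\tilde O\big(\sqrt S\,K^{1/4}\,T\,n_0^{-1/4}\big)$.

The condition in item 1 holds, for example, if $A\subset[0,1]^D$ and the maps $a\mapsto z_{t,a}$ are uniformly Lipschitz. Both rates are optimal.

**Theorem 2.** Fix integers $L,D\ge1$. There are $c,C_1>0$, depending only on $L$ and $D$, such that the following hold for every algorithm, even one that knows $P$.

1. If $n_0\ge C_1S^{2D}$, some instance with one context and at most $T$ actions on the sphere $\mathbb S^D$ has $\mathbb ER_T\ge c\,S^{D/(D+1)}\,T\,n_0^{-1/(2D+2)}$.
2. If $n_0\ge C_1S^2K$, some instance with $K$ actions has $\mathbb ER_T\ge c\sqrt S\,K^{1/4}\,T\,n_0^{-1/4}$.

Corollary 1 and Theorem 2 are proved in Appendix D.

| Setting | Earlier methods | This paper |
|---|---|---|
| $D$-dimensional actions, $P=0$ | $T^{1-1/(4D+4)}$ ([12] on a net of actions) | $T^{1-1/(2D+2)}$ |
| $D$-dimensional actions, $P\ge1$ | $T(P/T)^{1/(2D+3)}$ ([15], without contexts) | $T(P/T)^{1/(2D+2)}$ |
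| $K$ actions | $K^{1/2}(1+P)^{1/4}T^{3/4}$ ([1, 12] with a tracking regressor) | $K^{1/4}(1+P)^{1/4}T^{3/4}$ |
| Effective dimension $\gamma$ | $\sqrt{\gamma T}+\gamma^{1/2}P^{1/3}T^{2/3}$ ([21] with restarts) | $\sqrt{\gamma T}+\gamma^{1/3}P^{1/3}T^{2/3}$ |

*Table 1. Rates for $S=1$, fixed depth and unrestricted input dimension, up to logarithms. The middle column shows what the cited methods give when tuned with knowledge of $P$.*

Theorem 1 follows from three propositions, proved in Appendices A, B and C. In the first two, Algorithm 1 runs on a fixed subsequence of at most $n$ rounds, along which the reward function has path length $P'$.

**Proposition 1.** With the tracking estimator, the regret is at most $C\iota^{7/2}\epsilon n(1+P'/S)$ with probability at least $1-\delta_0$.

**Proposition 2.** With the ridge estimator, the regret is at most $C(\sqrt{\Gamma n}+hnP')$ with probability at least $1-\delta_0$.

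**Proposition 3.** Let $\chi\in[1/2,1]$, $\nu\ge0$, $\kappa>0$ and $\rho_0\ge1$. Suppose that for each power of two $n\le T$ we have an algorithm $\mathcal A_n$ with the following guarantee. On every fixed subsequence of at most $n$ rounds with path length at most $\kappa n^{-\nu}$, its regret is at most $\rho_0n^\chi$ with probability at least $1-\delta_0$. Then, with probability at least $1-\delta/2$, Algorithm 3 satisfies
$$R_T\le C\Lambda^4\rho_0B^{1-\chi}T^\chi,\qquad B=1+(P/\kappa)^{1/(1+\nu)}T^{\nu/(1+\nu)}.$$

*Proof of Theorem 1.* For (a), Proposition 1 lets us apply Proposition 3 with
$$\chi=(1+\alpha)/2,\quad \nu=0,\quad \kappa=S,\quad \rho_0=C\iota^{7/2}\sqrt GS^\alpha.$$
For (b), Proposition 2 lets us apply it with $\chi=\nu=1/2$, $\kappa=\sqrt\Gamma$ and $\rho_0=C\Lambda\sqrt\Gamma$. In each case, add the failure probability of Lemma 1. ∎

**Remark 1 (Fixed rewards).** When $P=0$, Proposition 2 with $n=T$ gives regret $C\sqrt{\Gamma T}$ without knowledge of $\gamma$. This recovers the known improvement [17, 22] over the rate in [28].

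**Remark 2 (Linear bandits).** The propositions use only the conclusions of Lemma 1, so they apply to exact linear models. Take parameters and action sets in the unit ball of $\mathbb R^d$, and replace each action set by a $1/T$-net. Then $\gamma$ and $\iota$ are both $\tilde O(d)$. Part (b) gives $\tilde O(d\sqrt T+d^{2/3}P^{1/3}T^{2/3})$, which matches the lower bound of [10].

**Remark 3 (Dependent noise).** Suppose the noise is only conditionally centered and 1-sub-Gaussian given the past and the action. Let $M=1+\sqrt{2\log(2T/\delta)}$. Give the algorithm a random sign whose mean is $r_t/M$ clipped to $[-1,1]$. Clipping moves the conditional mean by at most $\int_{M-1}^\infty2e^{-y^2/2}dy\le\delta/T$. So the process can be coupled, with probability $1-\delta$, to one with independent noise and reward functions $f_t/M$. The bounds then hold with an extra factor $M$ and probability $1-2\delta$.

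### 3.2 An efficient implementation

The matrix $\Sigma$ in Algorithm 2 has rank at most $K$. Steps 1 and 2 can therefore be carried out on the $K\times K$ Gram matrix of the current gradients. Counting an eigendecomposition as $O(K^3)$ operations, a round costs $\tilde O(K^2p+K^2S^2T+K^3)$. At the width of Theorem 1 this is $\tilde O(K^2p)$.

The coordinates $e_{t,a}$ are never read after round $t$ and can be discarded. Between rounds, the tracking version keeps only polylogarithmically many vectors in $\mathbb R^p$ and counters. It never forms a $p\times p$ matrix or revisits old data.

## 4 Related work

**Fixed rewards.** The rate $\sqrt{\gamma T}$ is due to [22] for kernels and to [17, 19] for networks. For linear rewards in unbounded dimension, Abe and Long [1] proved an upper bound of order $K^{1/2}T^{3/4}$ and a lower bound of order $K^{1/4}T^{3/4}$. Corollary 1 attains their lower bound on fixed context sequences. Designs computed separately for each context appear in [29]. Jin [16] shows that adaptively chosen contexts force regret $K^{1/4}\sqrt{dT}$ in linear bandits, so Theorem 1(b) relies on the contexts being fixed in advance.

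**Moving rewards.** For a fixed action set, Hong, Li and Tewari [14] obtain the rate of Theorem 1(b), and Iwazaki and Takeno [15] obtain near-optimal Matérn rates. Both measure drift in the supremum norm, which is a weaker assumption than ours. For drift in the RKHS norm, Cai and Scarlett [7] leave a gap between upper and lower bounds. Corollary 1 and Theorem 2 close the corresponding gap for the ReLU kernel. With changing linear action sets, weighted least squares gives $d^{3/4}P^{1/4}T^{3/4}$ [23]. Recent work on adversarial kernel bandits [25] allows arbitrary changes, but competes with one fixed action.

**Techniques.** Several of our ingredients come from earlier work.

- Greedy variance designs are used in [18], and design-based kernel estimators in [8].
- The potential argument for tracking a linear predictor is classical [13].
- Using one learner per scale is the idea of algorithmic chaining [9].
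- Expanding a moving parameter over dyadic time scales is used for full-information learning in [26].
- Random replays come from [5, 24]. The reduction of [24] needs the optimal reward to change slowly, which fails under arbitrary contexts. Ours interleaves the copies and compares them on the same interval.
- The lower bounds combine the constructions of [1, 4, 6, 20].

To our knowledge, the band-wise tracking estimator and the upper bounds it yields are new.

## Conclusion and future work

We have determined, up to logarithms, the minimax regret of ReLU NTK bandits with moving rewards and contexts of unrestricted dimension. The guarantees concern an elimination algorithm built on the ROFU bonus and on gradient features at initialization. They do not cover the plain ROFU index or feature learning, and we have not run experiments. The optimal rate remains open for smoother kernels, whose information gain grows more slowly than $\sqrt N$.

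## Appendix A. Analysis on the tracking estimator

We first record a standard inequality. Let $Y_t\in[0,1]$ be adapted, with conditional means $\bar Y_t$. Each of
$$\sum_tY_t\le2\sum_t\bar Y_t+x,\qquad \sum_t\bar Y_t\le2\sum_tY_t+2x \tag{3}$$
holds with probability at least $1-e^{-x}$. This follows from Markov's inequality, because $e^{Y_t-2\bar Y_t}$ and $e^{\bar Y_t/2-Y_t}$ have conditional means at most 1.

We now prove Proposition 1. It is trivial if $\epsilon>1/2$, so assume otherwise. Then
$$\epsilon\ge n^{-1/2},\qquad \epsilon\le\Delta_J<2\epsilon,\qquad J\le\ell\le2\iota,\qquad \ell^2\le8S^2T.$$
Renumber the rounds from 1. Fix a level $s$ and its sets $(A_{t,s})_t$. The matrices $\Sigma_t$ and $\Pi_{t,j}$ are then deterministic. We set them to zero in rounds that do not reach the level.

**The size of each band.** Fix $t$ and $a\in A_{t,s}$, and write $\phi=\phi_{t,a}$. The maximal squared bonuses $u_1,u_2,\dots$ in step 1 are nonincreasing and at most 1. Also $\det Z_N=\prod_{i\le N}(1+u_i)$. Using $u\le2\log(1+u)$ on $[0,1]$ and Lemma 1,
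$$\phi^\top Z_N^{-1}\phi\le\frac1N\sum_{i\le N}u_i\le\frac2N\log\det Z_N\le4GN^{\alpha-1}.$$
By the definition of $\mu$, we have $I+2^j\Sigma_t\succeq Z_{2^j}/\ell$. Hence any spectral projector $\Pi$ of $\Sigma_t$ onto eigenvalues at most $2^{-j}$ satisfies
$$\|\Pi\phi\|^2\le2\phi^\top(I+2^j\Sigma_t)^{-1}\phi\le2^{-j}G_j. \tag{4}$$
This applies to $\Pi_{t,j}$. With $j=\ell-1$ it also applies to $\Pi_\perp=I-\sum_j\Pi_{t,j}$. Since $2^{\ell-1}\ge S^2n$, we get
$$|\langle w_t,\Pi_\perp\phi\rangle|\le S\sqrt{8\ell G(S^2n)^{\alpha-1}}=\sqrt{8\ell}\,\epsilon. \tag{5}$$

Now fix a band $j$ and drop it from the notation, except in $G_j$. Let $v_t$ be its vector at the start of round $t$. Then
$$v_{t+1}=M_tv_t+Y_t,\qquad M_t=I-q\beta\Pi_t,\qquad Y_t=y_t\beta r_t\Sigma_t^+\Pi_t\phi_{t,a_t}.$$
The vectors $Y_t$ are independent, and
$$\mathbb EY_t=q\beta\Sigma_t^+\Pi_t\Sigma_tw_t=q\beta\Pi_tw_t.$$
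Since $q\beta\le1$, every vector $u$ satisfies
$$\|u\|^2-\|M_tu\|^2\ge q\beta\|\Pi_tu\|^2. \tag{6}$$
We use (6) forward in time for the mean, and backward in time for the fluctuation.

**The mean.** Let $\bar e_t=\mathbb Ev_t-w_t$ and $Q=S+P'$. Then
$$\bar e_{t+1}=M_t\bar e_t-(w_{t+1}-w_t),$$
so $\|\bar e_t\|\le Q$ for all $t$. It follows that
$$\|\bar e_{t+1}\|^2-\|M_t\bar e_t\|^2\le2Q\|w_{t+1}-w_t\|.$$
Summing (6) with $u=\bar e_t$ gives
$$q\beta\sum_t\|\Pi_t\bar e_t\|^2\le S^2+2QP'\le2Q^2. \tag{7}$$

**The fluctuation.** Fix $t$ and $a\in A_{t,s}$. Put $u=\Pi_t\phi_{t,a}$, and for $i<t$ put $u_i=M_{i+1}\cdots M_{t-1}u$. Then $\langle u,v_t\rangle=\sum_{i<t}X_i$, where
$$X_i=y_ir_i\,\omega_i(a_i),\qquad \omega_i(a')=\beta\langle u_i,\Sigma_i^+\Pi_i\phi_{i,a'}\rangle.$$

Let $V=2\beta G_j$. We have $\|u_i\|\le\|u\|$ and $\|\Sigma_i^+\Pi_i\|\le2^{j+1}$. So (4) gives $|\omega_i(a')|\le V$ for all $a'\in A_{i,s}$. Since $u_{i-1}=M_iu_i$, inequality (6) telescopes and gives
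$$\sum_{i<t}\mathbb E[y_i\omega_i(a_i)^2]=q\beta^2\sum_{i<t}u_i^\top\Sigma_i^+\Pi_iu_i\le2^{j+1}\beta\|u\|^2\le V.$$

Given the action, $\mathbb E[r_i^2e^{|r_i|}]\le\mathbb Ee^{2|r_i|}\le2e^4<110$. We also have $e^x\le1+x+x^2e^{|x|}/2$ for all real $x$. Therefore, for $|\eta|\le1/V$,
$$\mathbb E\exp\Big(\eta\sum_{i<t}(X_i-\mathbb EX_i)\Big)\le\exp(55\eta^2V).$$
Take $x=\Delta_s/(2\ell)$ and $\eta=\pm x/(110V)$. As $V=\Delta_s^2/(1000\ell^2\iota)$,
$$\Pr\Big(|\langle u,v_t-\mathbb Ev_t\rangle|>\frac{\Delta_s}{2\ell}\Big)\le2e^{-x^2/(220V)}\le2e^{-\iota}. \tag{8}$$

**The regret.** By (3), level $s$ makes $N_s\le2n\epsilon/\Delta_s+\iota$ requests, except with probability $e^{-\iota}$. Take a union bound over these events and over (8) for all $t,a,s,j$. The total failure probability is at most $3TK\ell^2e^{-\iota}\le\delta_0$.

On the remaining event, (4), (5) and (8) show that Lemma 2 applies with
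$$b_{t,s}=\sqrt{8\ell}\,\epsilon+\sum_j\sqrt{2^{-j}G_j}\,\|\Pi_{t,j}\bar e_{t,j}\|.$$
Because $\alpha\ge1/2$ and $2^j\le2S^2n$,
$$2^{-j/2}G_j\le12\ell G(S^2n)^{\alpha-1/2}=12\ell\epsilon^2\sqrt n/S.$$
By Cauchy–Schwarz, (7), and the identity $q\Delta_s^2=\epsilon\Delta_s$,
$$\sum_t\sqrt{2^{-j}G_j}\,\|\Pi_{t,j}\bar e_{t,j}\|\le\frac{Q\ell\sqrt{4000\,\iota n}\;2^{-j/2}G_j}{\sqrt{\epsilon\Delta_s}}\le C\ell^2\sqrt\iota\,\frac QS\,\epsilon n\sqrt{\frac{\epsilon}{\Delta_s}}.$$
Sum this over the $\ell$ bands and over the levels, using $\sum_s\sqrt{\epsilon/\Delta_s}<4$. We obtain
$$\sum_t\max_sb_{t,s}\le C\ell^3\sqrt\iota\,\epsilon nQ/S.$$
The other terms in Lemma 2 total at most $8(2J\epsilon n+\iota)+8\epsilon n\le C\iota\epsilon n$. This proves Proposition 1. ∎

## Appendix B. Analysis on the ridge estimator

We prove Proposition 2. Fix a level $s$ and its sets $(A_{t,s})_t$. After rescaling, the estimator is ridge regression with unit penalty on the features
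$$\psi_{t,a}=\Big(\frac{\phi_{t,a}}{\sqrt\lambda},\ \Big(\frac{\tau}{2\sqrt h}\mathbf 1[t\in I]\,\phi_{t,a}\Big)_I\Big).$$
Its requests depend only on these features, so they are deterministic.

**The moving reward is a fixed linear model.** Write $w_t=w_1+\sum_{i<t}(w_{i+1}-w_i)$. Each suffix $\{i+1,\dots,n\}$ is a disjoint union of at most $h$ dyadic intervals. Add $w_{i+1}-w_i$ to $w_I$ for each of them. By the triangle inequality, the resulting family has $(\sum_I\|w_I\|^2)^{1/2}\le\sqrt hP'$. Thus $f_t(z_{t,a})=\langle\bar w,\psi_{t,a}\rangle$ for a single vector $\bar w$ with
$$\|\bar w\|\le\sqrt\lambda S+2hP'/\tau.$$

**The estimation error.** Suppose the level returns an estimate at $\psi$, so that $\psi^\top Z^{-1}\psi\le\tau^2$. Its error is
$$-\psi^\top Z^{-1}\bar w+\sum_i(\psi^\top Z^{-1}\psi_i)\,\xi_i,$$
where the sum is over the earlier requests of the level. The first term has absolute value at most $\tau\|\bar w\|$. The squared coefficients in the second term sum to at most $\tau^2$. So that term has absolute value at most $\tau\sqrt{2\iota}$, except with probability $2e^{-\iota}$.

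We have $\tau(\sqrt\lambda S+\sqrt{2\iota})\le\Delta_s/2$. A union bound over $t,a,s$ shows that, with probability at least $1-\delta_0$, Lemma 2 applies with $b_{t,s}=2hP'$.

**The number of requests.** Each request multiplies $\det Z$ by more than $1+\tau^2$. The dyadic part of each feature has squared norm at most $\tau^2/4$. By (2) and Lemma 1,
$$N_s\tau^2/2\le\log\det Z\le\gamma+N_s\tau^2/4.$$
Hence $N_s\le64\Gamma/\Delta_s^2$.

Split the levels at $\Delta_s=\sqrt{\Gamma/n}$. Use this bound for the coarser levels, and $\sum_sN_s\le n$ for the finer ones. This gives $\sum_s\Delta_sN_s\le129\sqrt{\Gamma n}$. Since $\Delta_Jn\le1$, Lemma 2 completes the proof. ∎

## Appendix C. Analysis on unknown path length

Let $\rho(n)=6h\Lambda\rho_0n^\chi$.

> **Algorithm 3.** Play in epochs, the first of nominal length $N=1$. If an epoch is aborted, reset $N$ to 1. Otherwise double it. An epoch on an interval $E$ of nominal length $N=2^i$ runs as follows.
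>
> 1. Start a *main copy* of $\mathcal A_N$, which owns slot $i$.
> 2. Activate each dyadic subinterval $I\subsetneq E$ independently with probability $\rho(|I|)/\rho(N)$. An activated interval runs a fresh copy of $\mathcal A_{|I|}$, called a *replay*. During $I$ it owns slot $\log_2|I|$.
> 3. In each round, draw a slot uniformly from $\{0,\dots,h-1\}$. Its owner chooses the action and alone receives the reward. If the slot has no owner, a temporary duplicate of the main copy chooses the action and is then discarded.
> 4. For a replay on $I$, let $X^I_t$ be $h$ times the difference between the total rewards received by the replay and by the main copy in $I$, up to round $t$. Drop the replay once $X_t^I<-2\rho(|I|)$. If it reaches the end of $I$ with $X_t^I>2\rho(|I|)$, raise an *alarm*.
> 5. Abort the epoch when it has had more than $3\Lambda$ alarms.

An epoch of nominal length $N$ is preceded by at least $N-1$ rounds. So $N\le T$, and slot $i$ exists. In the proof below, all sums stop at round $T$.

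**Calm intervals.** Call an interval $I\subseteq\{1,\dots,T\}$ *calm* if the path length $P(I)$ inside it is at most $\kappa|I|^{-\nu}$. Singletons are calm, and so are subintervals of calm intervals. An interval that is not calm satisfies
$$1<(P(I)/\kappa)^{1/(1+\nu)}|I|^{\nu/(1+\nu)}.$$
By Hölder's inequality, at most $B-1$ disjoint intervals fail to be calm.

Repeatedly cut off the shortest prefix of the remaining rounds that is not calm. Each such prefix is a calm interval followed by a singleton. This gives a partition $\mathcal P$ of $\{1,\dots,T\}$ into at most $2B$ calm intervals.

**Good events in one epoch.** Condition on the history before the epoch. For the analysis, simulate a copy on every dyadic interval $I\subseteq E$, with its own coins and noise and with the common slot draws. The simulation ignores activation, dropping and aborting. It is therefore independent of the activation coins, and each real copy agrees with it while that copy runs.

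Let $g_t^I\in[0,2]$ be the expected gap of the action that copy $I$ would choose in round $t$, given its state. Put $W(I)=\sum_{t\in I}g_t^E$. Let $E_0$ be the longest prefix of $E$ with path length at most $\kappa N^{-\nu}$. Call a dyadic interval $I$ *bad* if it is calm and $W(I)>4\rho(|I|)$. Write $q_n=\rho(n)/\rho(N)$. We use five events.

**(E1)** For all dyadic $I\subsetneq E$ and $t\in I$,
$$\Big|X^I_t-\sum_{t'\in I,\,t'\le t}(g_{t'}^E-g_{t'}^I)\Big|\le\rho(|I|).$$
The expression inside the absolute value is a martingale whose increments are sub-Gaussian with variance proxy $2h^2$. It stays within $2h\sqrt{|I|\Lambda}\le\rho(|I|)$, except with probability $2\delta_0$ for each $I$.

**(E2)** Every calm dyadic $I\subsetneq E$ has $\sum_{t\in I}g_t^I\le\rho(|I|)$, and $W(E_0)\le\rho(N)$.

Given the slots, a copy runs on a fixed subsequence, so its own regret obeys the hypothesis of Proposition 3. In the natural filtration, its regret in round $t$ has conditional mean $g_t^I/h$. The second inequality in (3) then gives
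$$\sum_{t\in I}g_t^I\le h(2\rho_0|I|^\chi+4\Lambda)\le\rho(|I|).$$
The same argument applies to the main copy on $E_0$. Each statement fails with probability at most $2\delta_0$. On this event $E$ itself is not bad.

For the last three events, condition on the simulation and apply (3) to the activation coins.

**(E3)** At most $3\Lambda$ activated intervals $I\subseteq E_0$ have $W(I)>\rho(|I|)$. Indeed, by (E2) there are at most $1/q_n$ candidates of length $n$. So the expected number activated is at most $h\le\Lambda$.

**(E4)** For each length $n<N$, more than $3\Lambda$ of the first $\lceil10\Lambda/q_n\rceil$ bad intervals of length $n$ are activated, provided that many exist.

**(E5)** For each length $n<N$, at most $2q_nN/n+\Lambda$ intervals of length $n$ are activated.

Together these events fail with probability at most $(8T+1+2h)\delta_0\le11T\delta_0$. There are at most $T$ epochs. Assume from now on that the events hold in all of them.

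**Alarms.** By (E1), an alarm on $I$ implies $W(I)>\rho(|I|)$. So by (E3) the epoch cannot be aborted within $E_0$. In other words, the played part of an aborted epoch has path length above $\kappa N^{-\nu}$.

Conversely, by (E1) and (E2), a replay on a calm interval is never dropped, and a completed replay on a bad interval raises an alarm. By (E4), the played part $\hat E$ of the epoch contains at most $11\Lambda/q_n$ bad intervals of length $n$.

**The main copy.** Let $U$ range over the nonempty intersections of $\hat E$ with the intervals of $\mathcal P$. Each $U$ is a disjoint union of calm dyadic intervals, with at most two of each length. The values of $\rho$ at their lengths sum to at most $7\rho(|U|)$.

Halve bad intervals repeatedly until none is left. This terminates because singletons are not bad. Every final interval $I$ has $W(I)\le4\rho(|I|)$, and is either an initial interval or a half of a bad one. Hence
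$$W(\hat E)\le28\sum_U\rho(|U|)+8\sum_{I\subseteq\hat E\text{ bad}}\rho(|I|)\le28\sum_U\rho(|U|)+88h\Lambda\rho(N). \tag{9}$$

**The replays.** The conditional expected gap of the action played in round $t$ is
$$g_t^E+\frac1h\sum_I(g_t^I-g_t^E),$$
where the sum is over the running replays. Consider one replay. Before its last round we have $X^I\ge-2\rho(|I|)$. By (E1), the sum of $g_t^I-g_t^E$ over its lifetime is therefore at most $3\rho(|I|)+2\le4\rho(|I|)$.

Since $\chi\ge1/2$, we have $q_n\rho(n)N/n\le\rho(N)$. By (E5), all replays together add at most
$$\frac4h\sum_n(2q_nN/n+\Lambda)\rho(n)\le4(2+\Lambda)\rho(N). \tag{10}$$

**Summing over epochs.** Group the epochs into *runs*, each ending at an abort or at round $T$. Consider a run of total length $n'$ whose last epoch has nominal length $N$. Then $N\le n'$. If the run ends in an abort, its path length exceeds $\kappa N^{-\nu}\ge\kappa(n')^{-\nu}$, so the run is not calm.

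There are thus at most $B$ runs, at most $hB$ epochs, and at most $3hB$ pieces $U$ in total. Within a run, the values of $\rho$ at the nominal lengths sum to at most $4\rho(n')$. By concavity,
$$\sum_{\text{epochs}}\rho(N)\le4B^{1-\chi}\rho(T),\qquad \sum_U\rho(|U|)\le(3hB)^{1-\chi}\rho(T).$$
By (9) and (10), the conditional expected gaps sum to at most $C\Lambda^2B^{1-\chi}\rho(T)$.

Finally, (3) bounds $R_T$ by twice this sum plus $2\Lambda$, except with probability $\delta_0$. The total failure probability is at most $12T^2\delta_0\le\delta/2$. This proves Proposition 3. ∎

## Appendix D. Analysis on the ReLU kernel

**Proof of Corollary 1.** For item 2, a Gram matrix of $N$ inputs from one round has rank at most $K$ and trace at most $N$. So
$$\gamma_{\rm act}(N)\le K\log(1+N/K)\le\sqrt{KN}.$$
Apply Theorem 1(a) with $G=\sqrt K$ and $\alpha=1/2$.

For item 1, let $\omega$ be the angle between $z$ and $z'$. If $c_{j-1}=\cos\omega'$ with $\omega'\in[0,\pi]$, then
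$$c_j-c_{j-1}=(\sin\omega'-\omega'\cos\omega')/\pi\ge0.$$
Hence $1-c_j\le1-\cos\omega\le\omega$ and $1-\dot c_j\le\omega/\pi$. Since $\Theta_{j-1}\le j$, recursion (1) gives
$$j+1-\Theta_j\le(j-\Theta_{j-1})+(j/\pi+1)\omega.$$
Summing gives $L+1-\Theta_L\le L(L+1)\omega$. Therefore
$$\|k(z,\cdot)-k(z',\cdot)\|_k^2\le L\omega\le2L\|z-z'\|.$$

Now take $N$ inputs from one round, and project their kernel sections onto the span of the sections at the covering points. This splits their Gram matrix into two positive semidefinite parts. The first has rank at most $C_0r^{-D}$ and eigenvalues at most $N$. The second has trace at most $2LrN$. By (2), with $r=N^{-1/(D+1)}$,
$$\gamma_{\rm act}(N)\le\big(C_0\log(1+N)+2L\big)N^{D/(D+1)}.$$
Apply Theorem 1(a) with $\alpha=D/(D+1)\ge1/2$. ∎

**Proof of Theorem 2.** In this proof, $c,c',c_1$ denote positive constants that depend only on $L$ and $D$.

*Step 1: two sets of inputs.* The power series of $\arcsin$ has nonnegative coefficients. By (1) and the Schur product theorem, $\Theta_j\succeq\Theta_{j-1}/2$ as kernels, and $\Theta_1\succeq\pi^{-1}u\arcsin u$, where $u=\langle z,z'\rangle$. Therefore
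$$k\succeq c\,u\arcsin u=c\sum_{i\ge0}b_iu^{2i+2},\qquad b_i=\binom{2i}{i}\frac{4^{-i}}{2i+1},$$
and $b_i\ge i^{-3/2}/6$ for $i\ge1$. In particular, on orthonormal inputs the Gram matrix of $k$ is at least $c'I$.

Next take the $M^D$ inputs
$$z=\big(y,\sqrt{1-\|y\|^2}\big),\qquad y\in\{0,\dots,M-1\}^D/(2M\sqrt D).$$
For any two of them, $0\le u\le e^{-\|y-y'\|^2/2}$. There is a constant $C_D$ such that, for $i\ge C_DM^2$, the off-diagonal row sums of the Gram matrix of $u^{2i+2}$ are at most $1/2$. That matrix is then at least $I/2$. Summing over these $i$ shows that the Gram matrix of $k$ on this grid is at least $(c'/M)I$.

If a Gram matrix is at least $\eta I$, any vector $v$ of values has an interpolant with squared RKHS norm at most $\|v\|^2/\eta$.

*Step 2: one hidden action.* Consider $n'\ge K$ rounds with standard Gaussian noise. One uniformly chosen action has mean $\Delta=\frac14\sqrt{K/n'}$, and the others have mean 0. Let $N_a$ count the plays of $a$. Comparing with the all-zero instance, Pinsker's inequality gives
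$$\mathbb E_aN_a\le\mathbb E_0N_a+\tfrac12n'\Delta\sqrt{\mathbb E_0N_a}.$$
The average of the right side over $a$ is at most $5n'/8$. So the expected regret is at least $\frac3{32}\sqrt{Kn'}$.

*Step 3: blocks.* Use $B=1+\lfloor P/(2S)\rfloor$ blocks of length $n=\lfloor T/B\rfloor$, so that $n_0/2\le n\le3n_0$. In each block, draw an independent reward function of norm at most $S$. Keep the last function in any remaining rounds. The path length is at most $2S(B-1)\le P$.

For item 1, use the grid with $M=\lfloor c_1(S^2n)^{1/(D+1)}\rfloor$ and $K=M^D$. Hide one action in each block, with $n'=n$. The squared norm of the reward function is at most $M^{D+1}/(16c'n)$, which is at most $S^2$ for small $c_1$. For large $C_1$ we have $2\le K\le n$. By Step 2 the expected regret is at least
$$cB\sqrt{Kn}\ge c\,S^{D/(D+1)}\,T\,n_0^{-1/(2D+2)}.$$

For item 2, use $N=\lfloor c_1S\sqrt{n/K}\rfloor$ contexts whose $NK$ inputs are orthonormal. In each block, show each context for $n'=\lfloor n/N\rfloor$ rounds, with its own independent hidden action. Fill any remaining rounds with these contexts arbitrarily. The squared norm is at most $N^2K/(8c'n)$, which is at most $S^2$ for small $c_1$. For large $C_1$ we have $N\ge1$ and $n'\ge K$. By Step 2 the expected regret is at least
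$$cBN\sqrt{Kn'}\ge c\sqrt S\,K^{1/4}\,T\,n_0^{-1/4}.$$

In both cases, some fixed choice of the hidden actions attains the average. ∎
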